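\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calM}{\mathcal M}
\newcommand{\calB}{\mathcal B}
\newcommand{\Hyp}{\mathrm H}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title{Klein Cutting Planes with Nearly Linear Dimension Dependence\\ in Real, Complex, Quaternionic and Octonionic Hyperbolic Space}
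\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be geodesically convex and $M$-Lipschitz on a ball of radius $r$ in $d$-dimensional real hyperbolic space of curvature $-\kappa^2$, and put $s=\kappa r$. Zhang, Yang, Zhu and Zhang minimize $f$ to accuracy $\eps Mr$ with $O(d^2(s+\log(e/\eps)))$ first-order calls. We give a deterministic method that makes
\[
 O\Bigl(d\,\bigl(s+\log(e/\eps)\bigr)\,\log\log\bigl(16\min\{d,1/\eps\}\bigr)\Bigr)
\]
calls on every symmetric space of negative curvature, with total arithmetic $O(d^2)$ times this bound. At high accuracy the number of calls is optimal up to the double logarithm. When the curvature is not constant, no chart makes the subgradient cuts affine. We show that the error made by linearizing a cut at a target point lies in a subspace of dimension at most eight that does not depend on the cut. Convexity of a sublevel set then provides one displacement of the target that satisfies all the linearized cuts together.
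\end{abstract}

\noindent\textbf{Key words.} geodesically convex optimization, complex hyperbolic space, rank-one symmetric space, cutting planes, oracle complexity

\smallskip
\noindent\textbf{MSC codes.} 90C25, 90C60, 65K05, 53C35

\section{Motivation from the COLT open problem and the rank-one setting}

A subgradient $g$ of a geodesically convex function $f$ at $x$ satisfies
\[
 f(y)\ge f(x)+\ip{g}{\log_xy}_x
\]
on the domain of $f$. It therefore confines the minimizers to the set $\{y:\ip{g}{\log_xy}_x\le0\}$. Criscitiello, Mart\'inez-Rubio and Boumal \cite{CMB} asked for an efficient, deterministic, linearly convergent method based on this information. In real hyperbolic space these sets are affine halfspaces of the Klein model. Zhang, Yang, Zhu and Zhang \cite[Theorem 1.1]{ZYZZ} run the ellipsoid method there and obtain the bound
\begin{equation}\label{eq:old}
 \left\lceil 2d(d+1)\log\frac{16\sinh s\cosh s}{s\eps}\right\rceil
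 =O\bigl(d^2(s+\log(e/\eps))\bigr),
\end{equation}
with $O(d^2)$ operations per step. They explain that Beltrami's theorem restricts their argument to constant curvature.

We remove almost a full factor $d$ from \eqref{eq:old}, and we do so without constant curvature. The setting is the class of symmetric spaces of noncompact type and rank one:
\[
 \R\Hyp^d,\qquad \C\Hyp^n\ (d=2n),\qquad \mathbb H\Hyp^n\ (d=4n),\qquad \mathbb O\Hyp^2\ (d=16),
\]
where $n\ge2$ and $\mathbb H$ denotes the quaternions. The first space is scaled to have curvature $-\kappa^2$. The others are scaled so that their sectional curvatures fill $[-4\kappa^2,-\kappa^2]$.

\begin{theorem}[rank-one Klein cutting-plane theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\calM$ be one of the spaces above, of real dimension $d$. Let $r>0$, $s=\kappa r$ and $\eps\in(0,1)$. Let
\[
 f:\bar B(x_0,r)\to\R
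\]
be geodesically convex and $M$-Lipschitz, with an oracle that returns the value and a subgradient at any point of the ball. The deterministic Algorithm~\ref{alg} returns a queried point $\hat x$ with
\[
 f(\hat x)-\min_{\bar B(x_0,r)}f\le\eps Mr
\]
after at most
\[
 N=C\,d\,\bigl(s+\log(e/\eps)\bigr)\,\log\log\bigl(16\min\{d,1/\eps\}\bigr)
\]
oracle calls. Only $O(d(s+\log(e/\eps)))$ of the calls use the subgradient. The algorithm performs $O(d^2N)$ arithmetic operations and stores $O(d^2)$ real numbers.
\end{theorem}

As in \cite{ZYZZ}, arithmetic is exact and standard coordinate evaluations are not counted. Here these are $O(N)$ evaluations of Klein charts, their differentials on a vector, distances and distance gradients, and $O(N/d)$ choices of an orthonormal frame.

\begin{remark}[scope and optimality]
For $\eps\le e^{-2s}/(10^5d)$, every deterministic method needs $\Omega(d(s+\log(e/\eps)))$ calls (Proposition~\ref{prop:lower}). In that range $N$ is optimal up to the double logarithm. On $\R\Hyp^d$ the double logarithm can be dropped (Remark~\ref{rem:real}). That case also follows by putting a modern Euclidean method into the reduction of \cite{ZYZZ}, so the new content lies in the spaces of nonconstant curvature. The constant $C$ is large, and we make no claim about bit complexity or higher rank.
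\end{remark}

\section{Related work}

Geodesic maps were used for optimization in constant curvature by Mart\'inez-Rubio \cite{MR}. They were combined with local ellipsoid runs in \cite{CMB} and with one global run in \cite{ZYZZ}.

For variable curvature, Rusciano \cite{Rus} proved that on a Hadamard manifold some query removes a $1/(d+1)$ fraction of the remaining volume. This gives a query bound quadratic in $d$, with no efficient rule for finding the query. The recent preprint \cite{LocSym} solves the problem of \cite{CMB} on locally symmetric manifolds, so a polynomial method is already known in our setting. Our contribution is the nearly optimal count. To our knowledge, no linearly convergent method with a query bound subquadratic in $d$ was known on $\C\Hyp^n$ or $\mathbb H\Hyp^n$, even with unlimited computation.

Write $\zeta=s/\tanh s$. In real hyperbolic space, Criscitiello and Boumal \cite{CB} proved an $\tilde\Omega(\zeta d)$ lower bound for a cutting-plane game. They conjectured that $\zeta d$ is the right coefficient of $\log(1/\eps)$ for optimization. Theorem~\ref{thm:main} attains this coefficient, up to $\log\log(16d)$, in every rank-one space. The dimension-free complexity in the real case is $\Theta(\zeta/\eps^2)$ \cite{ZS,Wu,Cri}.

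In Euclidean space, Vaidya \cite{Vai} obtained a nearly linear query count from leverage scores and a log-determinant potential. Quadratic work per query was reached with randomization in \cite{JLSW} and deterministically in \cite{Quad}. We need a variant with a particular output, which we prove in Appendix~\ref{app}. It follows Vaidya's ideas, and its Euclidean complexity is not new.

Several other ingredients are classical. Collecting cuts around a fixed point until a descent appears is the scheme of $\eps$-subgradient methods \cite{BM}. Our inner approximation is updated like a barycentric spanner \cite{AK}, and we select rows by greedy removal as in \cite{AB}. The new steps are the identity and the correction argument of Section~\ref{sec:cuts}, and the transfer of the localization body between charts.

\section{Ball model, Klein coordinates, and geodesics}

After rescaling we assume $\kappa=M=1$, so $r=s$. For $o\in\calM$, identify $T_o\calM$ with $(\R^d,|\cdot|)$ by an orthonormal frame. The \emph{Klein chart} at $o$ is
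\[
 \Phi_o(y)=\frac{\tanh\dist(o,y)}{\dist(o,y)}\,\log_oy,\qquad \Phi_o(o)=0 .
\]
It is a diffeomorphism onto the open unit ball. When $o$ is fixed, we write points, tangent vectors and covectors in this chart.

For $\C\Hyp^2$ the chart is the usual ball model in $\C^2$ \cite[Chapter II.10]{BH}, \cite{Gol}. Its metric is
\begin{equation}\label{eq:metric}
 \|v\|_x^2=\frac{|v|^2}{1-|x|^2}+\frac{|x^*v|^2}{(1-|x|^2)^2}.
\end{equation}
Geodesics are the projections of real planes spanned by lifts whose Hermitian product is real. The segment from $x$ to $z$ is therefore
\begin{equation}\label{eq:geo}
 t\longmapsto\frac{x+t(1-\alpha)z}{1+t(1-\alpha)},\qquad 0\le t\le\infty,\qquad \alpha=z^*x .
\end{equation}

We use the following standard fact. \emph{Any two vectors of $T_o\calM$ are tangent to a totally geodesic submanifold that is isometric to a totally geodesic submanifold of $\C\Hyp^2$.} In the real case, take their span. In the other cases the isotropy group moves the first vector to a multiple of $e_1$ and then moves the second into $\C e_1+\R e_2$. For $\mathbb O\Hyp^2$ this uses the transitivity of the successive stabilizers $\mathrm{Spin}(9)$, $\mathrm{Spin}(7)$, $G_2$ on $S^{15}$, $S^7$, $S^6$ \cite{Har}. Klein charts restrict to Klein charts of such submanifolds, so a statement about two vectors can be checked in $\C^2$. For example, \eqref{eq:metric} gives $\|v\|_x\ge|v|$ everywhere, and for $|x|,|z|\le1/10$ it gives
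\begin{equation}\label{eq:dist}
 |v|\le\|v\|_x\le1.02|v|,\qquad |x-z|\le\dist(x,z)\le1.02|x-z| .
\end{equation}

For $z\ne0$, let $V_z$ be the real, complex, quaternionic or octonionic line through $z$. Intrinsically, it is spanned by $z$ and the directions of sectional curvature $-4$ with $z$, and its dimension is $1$, $2$, $4$ or $8$. Let $\Pi_z$ be the orthogonal projection onto $V_z$. Define the real-linear maps
\[
 Q_z=|z|^2\Pi_z\quad(Q_0=0),\qquad T_xv=v+2\ip xv x-Q_xv .
\]
The projection $\Pi_z$ is a polynomial in the Jacobi operator of $z$. Hence both maps are compatible with restriction to totally geodesic submanifolds. In $\C^2$ they are
\[
 Q_zx=(z^*x)z,\qquad T_xv=v+(v^*x)x .
\]

\section{The quadratic identity and corrected Euclidean cuts}\label{sec:cuts}

\begin{proposition}[exact form of a Riemannian cut]\label{prop:id}
For $|x|,|z|\le1/10$ there is $w\in[1/2,2]$ with
\[
 \log_xz=w\bigl[T_x(z-Q_zx)-(1-\ip{x}{Q_zx})x\bigr].
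\]
Thus, if $a$ is a covector at $x$, and $\ell=a\circ T_x$ and $b=a(x)$, then
\begin{equation}\label{eq:cut}
 a(\log_xz)=w\bigl[\ell(z-Q_zx)-(1-\ip{x}{Q_zx})b\bigr],\qquad \ell(x)=(1+|x|^2)b .
\end{equation}
\end{proposition}

\begin{proof}
Work in $\C^2$. Differentiating \eqref{eq:geo} at $t=0$ gives
\begin{equation}\label{eq:log}
 \log_xz=w(1-\alpha)(z-x)
\end{equation}
with $w>0$. Since $|\alpha|\le1/100$, comparing lengths by \eqref{eq:dist} gives $w\in[1/2,2]$; for $z=x$ take $w=1$. Moreover
\[
 T_x\bigl((1-\alpha)z\bigr)=(1-\alpha)z+(\alpha-|\alpha|^2)x=(1-\alpha)(z-x)+(1-|\alpha|^2)x .
\]
Finally, $|\alpha|^2=\ip x{Q_zx}$ and $T_xx=(1+|x|^2)x$.
\end{proof}

The displacement $Q_zx$ in \eqref{eq:cut} lies in $V_z$ for every query $x$. We next bound it in the norm determined by any convex set through $o$, $x$ and $z$, however thin that set is. For a compact geodesically convex set $K\ni o$, put
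\[
 D_o(K)=\conv\bigl(\Phi_o(K)\cup-\Phi_o(K)\bigr).
\]
The set $\Phi_o(K)$ need not be convex, but it is star-shaped about $0$.

\begin{lemma}[convex sets absorb the displacement]\label{lem:absorb}
Let $o\in K\subseteq\bar B(o,1/10)$ with $K$ compact and geodesically convex. Put $S=\Phi_o(K)$ and $D=D_o(K)$. Then
\[
 \log_xz\in24D\quad(x,z\in S),\qquad Q_zx\in46D\quad(z\in S,\ x\in D).
\]
\end{lemma}

\begin{proof}
Let $x,z\in S$ and work in $\C^2$. Put $\vartheta=\im\alpha/(1-\re\alpha)$. Taking $t=1/(1-\re\alpha)$ in \eqref{eq:geo} shows that $S$ contains
\[
 z+\frac{x-z}{2-i\vartheta}
 =\Bigl[z+\frac{2(x-z)}{4+\vartheta^2}\Bigr]+\frac{i\vartheta(x-z)}{4+\vartheta^2}.
\]
The bracket lies in $\conv S$, so the last term lies in $2D$. Since $2(4+\vartheta^2)(1-\re\alpha)\le9$,
\begin{equation}\label{eq:twist}
 i(\im\alpha)(x-z)\in9D .
\end{equation}
Hence $(1-\alpha)(z-x)\in12D$, and \eqref{eq:log} gives the first claim.

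Applying \eqref{eq:twist} to $x/2\in S$ gives $i(\im\alpha)(x-2z)\in36D$. Subtracting this from \eqref{eq:twist} gives $i(\im\alpha)z\in45D$, and so $Q_zx=\alpha z\in46D$. This extends to $x\in D$ because $Q_z$ is linear.
\end{proof}

The next lemma turns many displaced inequalities into exact inequalities at one point. Its loss is independent of $d$ and of the number of inequalities.

\begin{lemma}[one correction for all cuts]\label{lem:correct}
Let $S\subset\R^d$ be compact and $D=\conv(S\cup-S)$. Let $\ell_t$ be finitely many linear functionals, and let $\bar b_t\ge0$. Suppose that for each $z\in S$ there are vectors $e_t(z)\in\delta D$ and numbers $b_t(z)\le\bar b_t$ with
\[
 \ell_t(z+e_t(z))\le b_t(z),\qquad \dim\operatorname{span}\{e_t(z)\}_t\le p .
\]
If $\eta=4p\delta\le1$, then for each $z\in S$ there is $z'\in z+\eta D$ with
\[
 \ell_t(z')\le b_t(z)+\eta\bar b_t\qquad\text{for all }t .
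\]
\end{lemma}

\begin{proof}
Fix a probability vector $\lambda$. Let $\ell$, $b(z)$ and $\bar b$ be the $\lambda$-averages of $\ell_t$, $b_t(z)$ and $\bar b_t$. Put
\[
 \|v\|_\lambda=\sum_t\lambda_t|\ell_t(v)|,\qquad
 \nu=\max_{S}\|\cdot\|_\lambda=\max_D\|\cdot\|_\lambda,\qquad
 \mu=\max_D\ell .
\]
For fixed $z$, choose among the $e_t(z)$ a basis $e^1,\dots,e^k$ of their span with the largest volume. By Cramer's rule, each $e_t(z)$ has coefficients in $[-1,1]$ in this basis. Therefore
\begin{equation}\label{eq:avg}
 \sum_t\lambda_t|\ell_t(e_t(z))|\le\sum_{j=1}^k\|e^j\|_\lambda\le p\delta\nu .
\end{equation}
Since $|u|=2u_+-u$ for real $u$,
\[
 \|z\|_\lambda=2\sum_t\lambda_t(\ell_t(z))_+-\ell(z)\le2\bar b+2p\delta\nu+\mu .
\]
Maximizing over $z\in S$ and using $2p\delta\le1/2$ gives $\nu\le4\bar b+2\mu$. By \eqref{eq:avg} again,
\[
 \min_{z'\in z+\eta D}\ell(z')=\ell(z)-\eta\mu\le b(z)+p\delta\nu-\eta\mu\le b(z)+\eta\bar b .
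\]
This holds for every $\lambda$, so the minimax theorem gives the claim.
\end{proof}

\section{Distortion between Klein charts}

\begin{lemma}[change of scale and of base point]\label{lem:chart}
Let $K$ and $K'$ be compact geodesically convex sets containing $o$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge1$ and $\exp_o(k^{-1}\log_oy)\in K'$ for every $y\in K$, then $D_o(K)\subseteq kD_o(K')$.
\item Suppose $o'\in K\subseteq\bar B(o,1/10)$. Let $E_{o,o'}:T_o\calM\to T_{o'}\calM$ be the differential of $\Phi_o^{-1}$ at $\Phi_o(o')$. Then $\|E_{o,o'}\|\le2$ and
\[
 D_{o'}(K)\subseteq24\,E_{o,o'}D_o(K).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $k\tanh(t/k)\ge\tanh t$. In (b), the norm bound is \eqref{eq:dist}. For $y\in K$, Lemma~\ref{lem:absorb} gives $\log_{o'}y\in24E_{o,o'}D_o(K)$. The vector $\Phi_{o'}(y)$ is a multiple of $\log_{o'}y$ by a factor in $[0,1]$.
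\end{proof}

\section{Euclidean localization with cuts of variable level}

Let $B_1$ be the unit $\ell_1$-ball of $\R^d$. The localization bodies are cross-polytopes $UB_1$ with $U$ invertible.

\begin{definition}[cut]
A \emph{cut at $v\in\R^d$} is a pair $(c,\beta)$, where $c$ is affine, $c(v)\le0$ and $\beta\ge0$. We require $\beta>0$ if $c$ is constant. Given $U$ and cuts $(c_t,\beta_t)$, put
\[
 P_\upsilon=\{Y\in UB_1:\ c_t(Y)+\upsilon\beta_t\ge0\text{ for all }t\},\qquad\upsilon\in\R .
\]
\end{definition}

\begin{lemma}[one localization round]\label{lem:round}
Fix constants $L,\Gamma\ge1$. There is a deterministic procedure that, given $U$, proposes $O(d)$ points and receives a cut at each. It uses $O(d^3)$ operations and $O(d^2)$ storage, and it ends in one of two ways.
\begin{enumerate}[label=(\roman*)]
\item It correctly reports that $P_{-1}=\emptyset$.
\item It returns an invertible $U'$ such that, if $0\in P_L$, then
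\[
 P_L\subseteq U'B_1,\qquad|\det U'|\le\Gamma^{-d}|\det U| .
\]
\end{enumerate}
The implied constants depend only on $L$ and $\Gamma$.
\end{lemma}

\begin{proof}
Write $Y=Uy/d$ and introduce $q\in\R^d$. The change of variables $\xi=(q+y/2,\,q-y/2)$ has determinant $\pm1$. It identifies the simplex $\{\xi\ge0,\ \sum\xi_j\le2d\}$ with
\[
 \Sigma=\Bigl\{(y,q):\ q_j\ge|y_j|/2,\ \textstyle\sum_jq_j\le d\Bigr\}.
\]
Each $Y\in UB_1$ has the lift $(y,(|y_j|/2)_j)\in\Sigma$.

Run Lemma~\ref{lem:engine} with $n=2d$ for $T$ steps. Answer a proposal whose $Y$-coordinate is $v$ with $c-c(v)$, where $(c,\beta)$ is the cut at $v$. If some $c$ is constant, report (i) at once. Otherwise we obtain $m=O(d)$ affine functions
\[
 u=A_yy+A_qq+u(0),
\]
weights $\lambda_i\ge0.9$, and a constant $G=\sum\lambda_iu_i$. Each $u_i$ is a nonnegative combination of facets of $\Sigma$ and of the functions $c_t-c_t(v_t)\ge c_t$. Along with $u_i$, maintain the same combination $\omega_i$ of the numbers $\beta_t$, counting facets as $0$. Put $\Omega=\sum\lambda_i\omega_i\ge0$. At every point of $\Sigma$ whose $Y$-coordinate lies in $P_\upsilon$,
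\[
 u_i+\upsilon\omega_i\ge0,\qquad\sum_i\lambda_i(u_i+\upsilon\omega_i)=G+\upsilon\Omega .
\]
If $G<\Omega$, it follows that $P_{-1}=\emptyset$, and we report (i).

Suppose $G\ge\Omega$ and $0\in P_L$. Put $g=4(1+L)(G+d)$. At the points of $\Sigma$ over $P_L$ we have $\|u+L\omega\|_1\le g/2$. Comparing $(0,de_j)$ with $(0,0)$ shows that each column of $A_q$ has $\ell_1$-norm at most $g/d$. Comparing the lift of $Y\in P_L$ with $(0,0)$ then gives $\|A_yy\|_1\le2g$. By the inequalities of Fischer and Hadamard, the matrix $H$ of Lemma~\ref{lem:engine} satisfies
\[
 \det H\le\det(A_y\tp A_y)\,(g/d)^{2d}.
\]

Now repeatedly delete a row of least leverage score from $A_y$, until a $d\times d$ matrix $A$ remains. With $k$ rows present, the least score is at most $d/k$. Its deletion multiplies the Gram determinant by at least $1-d/k$. Thus
\[
 (\det A)^2\ge\binom md^{-1}\det(A_y\tp A_y)\ge2^{-m}\det(A_y\tp A_y).
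\]
With rank-one updates the deletions cost $O(d^3)$ operations. Return $U'=(2g/d)UA^{-1}$. Then $P_L\subseteq U'B_1$, and by \eqref{eq:engine},
\[
 \log\frac{|\det U'|}{|\det U|}
 \le2d\log\frac{2g}d+m-\frac12\log\det H
 \le2d\log\Bigl(1+\frac Gd\Bigr)-\frac G2-\frac{\theta T}{16}+O(d).
\]
The first two terms on the right sum to $O(d)$, uniformly in $G\ge0$. A large enough $T=O(d)$ gives (ii).
\end{proof}

\section{The rank-one Klein cutting-plane algorithm}

Put
\[
 \calB=\bar B(x_0,s),\qquad\rho=\dist(x_0,\cdot),\qquad R=\frac{\min\{s,1\}}{30},\qquad
 \tau=10^{-7},\qquad L=2000,\qquad\Gamma=\frac4\tau .
\]
The algorithm keeps a base point $o\in\calB$ and a parameter $\sigma\in(0,1/2]$. They determine
\begin{gather*}
 F=F_\sigma=f+\sigma\rho,\qquad h=\sigma R,\qquad\Delta=\tau h/512,\\
 K=\{y\in\calB\cap\bar B(o,R):F(y)\le F(o)+h\},\qquad S=\Phi_o(K),\qquad D=D_o(K).
\end{gather*}
The function $F$ is geodesically convex and $2$-Lipschitz. Membership in $S$ is decided by at most one value of $f$.

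The set $K$ contains $\calB\cap\bar B(o,h/2)$. It therefore contains the ball of radius $h/4$ whose center lies at distance $\min\{h/4,\rho(o)\}$ from $o$ toward $x_0$. By \eqref{eq:dist}, and because $D$ is convex and symmetric,
\begin{equation}\label{eq:inball}
 \{v:|v|\le h/8\}\subseteq D\subseteq\{v:|v|\le\tanh R\}.
\end{equation}
The algorithm also keeps invertible matrices $W$ and $U$, which will satisfy
\begin{equation}\label{eq:inv}
 WB_1\subseteq D\subseteq UB_1 .
\end{equation}

\begin{algorithm}[rank-one Klein cutting plane]\label{alg}
Query $x_0$. Set $o=x_0$, $\sigma=1/2$, $U=\sqrt d\,RI$ and $W=(R/16)I$. Run rounds of Lemma~\ref{lem:round}, each from the current $U$ with no cuts. Answer a proposal $v$ as follows.
\begin{enumerate}[leftmargin=2em]
\item If $|v|>\tanh R$, answer $c(Y)=\ip v{v-Y}$ and $\beta=0$. Otherwise go on.
\item \emph{Search.} If $v=0$, take $x=0$. Otherwise put
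\[
 \nu=\min\{\|W^{-1}v\|_1,\ 8|v|/h\},\qquad v_j=\min\{1,2^j/\nu\}\,v\quad(j\ge0).
\]
By doubling and bisection on $j$, find the least $j$ with $v_j\notin S$ or $v_j=v$. Take $x=v_j$. If $j\ge1$ and $\|W^{-1}v_{j-1}\|_\infty>1$, replace by $v_{j-1}$ a column of $W$ at whose index this norm is attained.
\item \emph{Descent.} If $x\in S$ and $\gamma:=F(o)-F(x)\ge\Delta$, abandon the round. With $o'=\Phi_o^{-1}(x)$, set
\[
 U\leftarrow48E_{o,o'}U,\qquad W\leftarrow\frac{E_{o',o}^{-1}W}{24(3+\gamma/h)},\qquad o\leftarrow o' .
\]
\item \emph{Cut.} Otherwise let the covector $a$ be a subgradient of $F$ at $x$ if $x$ lies in $\calB$, and the differential of $\rho$ if it does not. With $\ell=a\circ T_x$ and $b=a(x)$, answer
\[
 (c,\beta)=\begin{cases}(b-\ell,\ 0),&x\notin S,\\ (b_+-3\Delta-\ell,\ \Delta),&x\in S.\end{cases}
\]
\end{enumerate}
A round that is not abandoned ends with one of two updates.
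\begin{itemize}[leftmargin=2em]
\item \emph{Shrink.} If it returns $U'$, set $U\leftarrow(2/\tau)U'$.
\item \emph{End of stage.} If it reports $P_{-1}=\emptyset$, return $o$ when $\sigma\le\eps/2$. When $\sigma>\eps/2$, set $\sigma\leftarrow\sigma/2$ and $W\leftarrow W/3$.
\end{itemize}
\end{algorithm}

\begin{proposition}[cut validity]\label{prop:valid}
Suppose \eqref{eq:inv} holds at the start of a round. Then every answer is a cut at the proposed point. A shrink preserves \eqref{eq:inv} and multiplies $|\det U|$ by at most $2^{-d}$. At the end of a stage,
\begin{equation}\label{eq:cert}
 F_\sigma(y)\ge F_\sigma(o)-\frac\sigma{16}\max\{R,\dist(o,y)\}\qquad\text{for all }y\in\calB .
\end{equation}
\end{proposition}

\begin{proof}
New columns of $W$ lie in $S$, so the search preserves \eqref{eq:inv}. By \eqref{eq:inball} and \eqref{eq:inv} we have $v_0\in D$. If $j\ge1$, then $v_{j-1}\in S$. In either case $x\in2D$. Also $\dist(o,x)\le R$, and $x\in S$ implies $x=v$.

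\emph{The answers are cuts.} Step 1 gives cuts with $c\ge0$ on $D$, so we need only consider step 4. If $x\notin S$, then $x$ violates the bound on $\rho$ or the bound on $F$ that defines $K$. Hence
\begin{equation}\label{eq:type0}
 a(\log_xz)<0\qquad(z\in S).
\end{equation}
Taking $z=0$ in \eqref{eq:cut} gives $b>0$, and so $\ell(v)\ge\ell(x)\ge b>0$. If $x\in S$ and there is no descent, then
\begin{equation}\label{eq:type1}
 a(\log_xz)\le F(z)-F(o)+\Delta\qquad(z\in S).
\end{equation}
Now $z=0$ gives $b\ge-2\Delta$, so $\ell(v)=(1+|x|^2)b\ge b_+-3\Delta$. In both cases $c(v)\le0$ and $c(0)+L\beta\ge0$. In particular $0\in P_L$.

\emph{Corrected targets.} Index the cuts of step 4 by $t$. For $z\in S$, the point $\tau z$ lies on the segment from $o$ to $z$. Its arclength fraction is $\artanh(\tau|z|)/\artanh|z|\in[\tau/2,\tau]$. So $\tau z\in S$ and $F(\tau z)-F(o)\le\tau h$. Call $z$ \emph{deep} if $F(z)\le F(o)-h/16$. For deep $z$ we have $F(\tau z)-F(o)\le-16\Delta$.

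Put $e_t(z)=-\tau Q_zx_t$. Apply \eqref{eq:cut}, \eqref{eq:type0} and \eqref{eq:type1} at $\tau z$, using $Q_{\tau z}=\tau^2Q_z$ and $w\in[1/2,2]$. This gives
\[
 \tau\ell_t(z+e_t(z))\le
 \begin{cases}
 b_t,&x_t\notin S,\\
 (b_t)_++3\tau h,&x_t\in S,\\
 (b_t)_+-7\Delta,&x_t\in S\text{ and $z$ deep}.
 \end{cases}
\]
By Lemma~\ref{lem:absorb}, $e_t(z)\in100\tau D\cap V_z$. Apply Lemma~\ref{lem:correct} to the functionals $\tau\ell_t$ with $p=8$ and $\eta=3200\tau$, taking $\bar b_t$ from the first two lines. It gives $z'\in z+\eta D$. Put
\[
 Y(z)=\frac{\tau z'}{1+\eta}\in D\subseteq UB_1 .
\]
If $x_t\notin S$, then $\ell_t(Y(z))\le b_t$. If $x_t\in S$, then $\ell_t(Y(z))\le(b_t)_++1536\Delta$, because $3\tau h=1536\Delta$. If in addition $z$ is deep, then
\[
 \ell_t(Y(z))\le(b_t)_++\frac{-7+1536\eta}{1+\eta}\,\Delta\le(b_t)_+-4\Delta .
\]
Thus $Y(z)\in P_L$ for every $z\in S$, and $Y(z)\in P_{-1}$ for every deep $z$.

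\emph{The two endings.} In a shrink, $P_L\subseteq U'B_1$. Hence $S$, and therefore $D$, lies in the symmetric convex set $\frac{1+\eta}\tau U'B_1+\eta D$. Comparing support functions gives
\[
 D\subseteq\frac{1+\eta}{\tau(1-\eta)}U'B_1\subseteq\frac2\tau U'B_1 .
\]
The determinant bound follows from $\Gamma=4/\tau$. At the end of a stage there is no deep point. This gives \eqref{eq:cert} for $\dist(o,y)\le R$. Convexity along the segment from $o$ to $y$ gives it for all other $y$.
\end{proof}

\begin{proposition}[transfer of the localization]\label{prop:transfer}
The inclusions \eqref{eq:inv} hold throughout the algorithm.
\end{proposition}

\begin{proof}
They hold initially by \eqref{eq:inball}, and searches and shrinks were treated above. Write $K'$ and $D'$ for the sets after an update.

When $\sigma$ is halved, $F(y)-F(o)$ changes by at most $h/2$ on $\bar B(o,R)$, and the new level is $h/2$. Hence $K'\subseteq K$, and contracting $K$ toward $o$ by the factor $1/3$ maps it into $K'$. Lemma~\ref{lem:chart}(a) gives $D'\subseteq D\subseteq3D'$.

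For a descent, put
\[
 \tilde K=\{y\in\calB\cap\bar B(o,2R):F(y)\le F(o)+h\}.
\]
This set contains $K$ and $K'$. It lies within distance $3R\le1/10$ of both $o$ and $o'$. Contraction toward $o$ by $1/2$ maps it into $K$. Contraction toward $o'$ by $1/(3+\gamma/h)$ maps it into $K'$, because $F-F(o')\le h+\gamma$ on $\tilde K$. Lemma~\ref{lem:chart} now gives
\[
 D'\subseteq D_{o'}(\tilde K)\subseteq48E_{o,o'}D,\qquad
 D\subseteq D_o(\tilde K)\subseteq24(3+\gamma/h)E_{o',o}D' .
\]
These are the factors used in step 3.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=s+\log(e/\eps)$. A \emph{stage} is the part of the run with one value of $\sigma$. Since $\sigma>\eps/4$ throughout, there are $O(\log(e/\eps))$ stages. The bounds below hold for every finite part of the run, so they also prove termination.

\emph{Accuracy.} Let $y^*$ minimize $f$. At termination, \eqref{eq:cert} gives
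\[
 f(o)\le F_\sigma(o)\le f(y^*)+\sigma s+\sigma s/8\le f(y^*)+\eps s .
\]

\emph{Descents.} Consider a stage with parameter $\sigma$, first base point $o$ and last base point $y$. Put $t=\dist(o,y)$. The point $o$ satisfies \eqref{eq:cert} with $2\sigma$ in place of $\sigma$. For the first stage this holds because $x_0$ minimizes $f+\rho$. Therefore
\begin{equation}\label{eq:stage}
 F_\sigma(o)-F_\sigma(z)\le\frac\sigma8\max\{R,\dist(o,z)\}+\sigma\bigl(\rho(z)-\rho(o)\bigr)\qquad(z\in\calB).
\end{equation}
Taking $z=y$ shows that the descents of this stage satisfy $\sum\gamma/h\le2\max\{1,t/R\}$. We claim that
\begin{equation}\label{eq:tele}
 t\le4\bigl(\rho(y)-\rho(o)+2\bigr).
\end{equation}
This is clear if $t<2R$. Otherwise let $z$ be the midpoint of $o$ and $y$. Both $F_\sigma(y)$ and $F_\sigma(z)$ are at most $F_\sigma(o)$, so \eqref{eq:stage} gives
\[
 \rho(y)\ge\rho(o)-t/8,\qquad\rho(z)\ge\rho(o)-t/16 .
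\]
In curvature at most $-1$, the comparison inequality for a median reads
\[
 2\cosh\rho(z)\cosh(t/2)\le\cosh\rho(o)+\cosh\rho(y).
\]
Hence $\frac14e^{\rho(o)-t/16+t/2}\le e^{\rho(y)+t/8}$, which proves \eqref{eq:tele}.

If $s\ge1$, then $R=1/30$ and \eqref{eq:tele} telescopes over the stages. If $s<1$, then $t/R\le60$ in each stage. In both cases
\begin{equation}\label{eq:total}
 \sum_{\text{all descents}}\gamma/h=O(\Lambda).
\end{equation}
Each descent has $\gamma/h\ge\tau/512$, so there are $O(\Lambda)$ descents.

\emph{Shrinks.} By \eqref{eq:inball} and \eqref{eq:inv}, $|(U^{-1})\tp\chi|\le8/h$ for every sign vector $\chi$. Averaging the squares over $\chi$ bounds the Frobenius norm of $U^{-1}$ by $8/h$. The arithmetic--geometric mean inequality then gives
\[
 |\det U|\ge(\sqrt d\,h/8)^d\ge(\sqrt d\,R\eps/32)^d .
\]
The initial value of $|\det U|$ is $(\sqrt d\,R)^d$. A descent multiplies it by at most $96^d$, and a shrink by at most $2^{-d}$. So there are $O(\Lambda)$ shrinks. Altogether there are $O(\Lambda)$ rounds, and hence $O(d\Lambda)$ proposals and subgradients.

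\emph{Searches.} Since $S$ is star-shaped, the stopping condition in step 2 is monotone in $j$. A search that ends at index $j$ therefore uses $O(\log(2+j))$ values. If $j\ge1$, then $2^{j-1}<\nu\le32/\eps$. So each search uses $O(\log\log(16/\eps))$ values.

For a bound in terms of $d$, note that $j\ge1$ implies $\|W^{-1}v_{j-1}\|_\infty\ge2^{j-1}/d$. A column replacement multiplies $|\det W|$ by this norm. Thus
\[
 j\le\log_2(2d)+k,
\]
where $k\ge0$ is the increase of $\log_2|\det W|$ in that search. The search uses $O(\log\log(16d)+k)$ values.

Initially $|\det W|=(R/16)^d$, and always $|\det W|\le R^d$ by Hadamard's inequality. The quantity $\log_2|\det W|$ drops by $O(d)$ at the end of a stage, and by $O(d(1+\gamma/h))$ at a descent. By \eqref{eq:total}, the increases $k$ sum to $O(d\Lambda)$. The searches thus use $O(d\Lambda\log\log(16d))$ values in total. The smaller of the two bounds gives $N$.

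\emph{Arithmetic.} A round and its final update cost $O(d^3)$ operations. Each proposal and each membership test costs a further $O(d^2)$, including the rank-one update of $W^{-1}$. The total is $O(d^2N)$, and $O(d^2)$ numbers are stored.
\end{proof}

\begin{remark}[real hyperbolic space]\label{rem:real}
In $\R\Hyp^d$ we have $Q_zx=\ip zx z\in D$ for all $z\in S$ and $|x|\le1$. The condition $x\in2D$ is then unnecessary, and step 2 can be replaced by $x=v$. This gives $O(d\Lambda)$ calls.
\end{remark}

\section{Optimality in the high-accuracy regime}

The following is the resisting-oracle argument of Nemirovski and Yudin \cite{NY}. As in \cite{CB}, distance functions take the place of affine functions.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, a deterministic method that returns a queried point of accuracy $\eps Mr$ needs at least
\[
 \frac d8\,\log_{128}\frac1{180\sqrt d\,\max\{1,s\}\,\eps}
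\]
calls in the worst case. For $\eps\le e^{-2s}/(10^5d)$ this is $\Omega(d(s+\log(e/\eps)))$.
\end{proposition}

\begin{proof}
Take a totally geodesic $\R\Hyp^n$ through $x_0$ with $n\ge d/8$. In its Klein chart consider the cube $[-2a_0,2a_0]^n$, where $a_0=R/(2\sqrt n)$. The cube lies in $\calB$, and its slices $\{u_i=c\}$ are geodesically convex. The distance $h_{i,c}$ to such a slice is convex and $1$-Lipschitz on $\calM$. By \eqref{eq:dist},
\[
 |h_{i,c}-h_{i,c'}|\le2|c-c'|,\qquad h_{i,c}+h_{i,c'}\ge|c-c'| .
\]
Put $a_k=16^{-k}a_0$, $w_k=8^{-k}$, $t_0=0$ and $t_{k+1}=t_k+w_ka_k/2$. For sign vectors $\chi^k$, put $c^0=0$ and
\[
 c^{k+1}=c^k+a_k\chi^k,\qquad\phi_k=\max_ih_{i,c^{k+1}_i},\qquad f=\max_{0\le k<J}(t_k+w_k\phi_k).
\]

Divide $nJ$ queries into $J$ phases of length $n$. At a query $y$ in phase $k$, fix one unused coordinate $i$ and its sign $\chi_i^k$ so as to maximize $h_{i,c_i^k+a_k\chi_i^k}(y)$. Then $\phi_k(y)\ge a_k$, and $\phi_k(y)$ is attained by a piece that is already fixed. For $j>k$ we have $t_j\le t_k+\frac23w_ka_k$ and $\phi_j(y)\le\phi_k(y)+2a_k/15\le2\phi_k(y)$. Hence
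\[
 t_j+w_j\phi_j(y)\le t_k+\bigl(\tfrac23+\tfrac14\bigr)w_k\phi_k(y).
\]
So the fixed pieces determine the value and a valid subgradient of the final function at $y$.

Since $\phi_k(c^J)\le2a_k/15$, we have $f(c^J)\le t_J$. A query in phase $k$ has value at least $t_k+w_ka_k\ge t_J+w_ka_k/3$. All $nJ$ queries therefore fail if $128^{-(J-1)}a_0/3>\eps s$. This gives the first claim. For the second, note that $180\sqrt d\max\{1,s\}\le\eps^{-1/2}$ and $s\le\log(1/\eps)$ in the stated range.
\end{proof}

\section{Conclusion}

On every negatively curved symmetric space, Lipschitz geodesically convex functions can be minimized with a query count nearly linear in $d$ and additive in $s$ and $\log(1/\eps)$. Exact affine cuts are not needed for this. It is enough that the linearization errors at one target span a space of bounded dimension.

That property is where the proof depends on rank one. For positive definite matrices, the Jacobi operator of a generic vector is not a multiple of the identity plus a map of bounded rank. The parameter $p$ in Lemma~\ref{lem:correct} would then grow with $d$. We do not know whether a nearly linear count holds in higher rank, or whether the double logarithm is necessary in $\C\Hyp^n$.

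\appendix
\section{Derivation of the rank-one Euclidean update}\label{app}

Put $\theta=10^{-4}$ and $k_0=400/\theta$. The \emph{facets} of the simplex $\{\xi\in\R^n:\xi\ge0,\ \sum\xi_j\le n\}$ are the functions $\xi_1,\dots,\xi_n$ and $n-\sum\xi_j$.

\begin{lemma}\label{lem:engine}
There is a deterministic procedure with the following properties. Each step proposes at most one point, and in that case receives a nonconstant affine function that vanishes there. After $T$ steps the procedure holds $m=O(n)$ functions $u_i(\xi)=a_i\tp\xi+b_i$ and weights $\lambda_i\in[0.9,1.1]$. Each $u_i$ is a nonnegative combination of facets and received functions. The sum $G=\sum\lambda_iu_i$ is constant, $H=\sum a_ia_i\tp$ is positive definite, and
\begin{equation}\label{eq:engine}
 \log\det H-G\ge\theta T/8-2n/\theta .
\end{equation}
Initialization costs $O(n^3)$ operations. Each step costs $O(n^2)$ operations, and the storage is $O(n^2)$.
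\end{lemma}

\begin{proof}
Start with $1/\theta$ copies of each facet, all of weight $1$. The leverage scores $l_i=a_i\tp H^{-1}a_i$ always sum to $n$, and initially $l_i\le\theta$.

Let $\hat\xi$ minimize $\sum(u_i^2-2u_i)$, and put $\hat\lambda_i=1-u_i(\hat\xi)$. Then $\sum\hat\lambda_ia_i=0$. For every $\lambda$ with $\sum\lambda_ia_i=0$, evaluating $G$ at $\hat\xi$ gives
\begin{equation}\label{eq:dual}
 \mathcal D(\lambda):=-2G-\|\lambda-\mathbf1\|_2^2=\min_\xi\sum_i(u_i^2-2u_i)-\|\lambda-\hat\lambda\|_2^2 .
\end{equation}
Each step performs the first applicable rule below.
\begin{description}
\item[Split.] If some $l_i>5\theta$, replace $u_i$ by two copies of $\lambda_iu_i/2$, each of weight $1$.
\item[Merge.] If $m>k_0n$, replace two rows $u_i,u_j$ of least score by $\lambda_iu_i+\lambda_ju_j$, of weight $1$.
\item[Rescale.] If the segment from $\lambda$ to $\hat\lambda$ contains a point with some $|\lambda_i-1|\ge0.09$, move $\lambda$ to the first such point. For one such $i$, replace $u_i$ by $\lambda_iu_i$, of weight $1$.
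\item[Insert.] Otherwise propose $\hat\xi$. Multiply the received function by a positive number so that its gradient $a$ has $a\tp H^{-1}a=\theta$, and append it. Set $\lambda$ to the new $\hat\lambda$.
\end{description}
All rules preserve $\sum\lambda_ia_i=0$. An insertion moves $\hat\xi$ by $H^{-1}a/(1+\theta)$. It changes each old $\hat\lambda_i$ by at most $\sqrt5\,\theta$ and gives the new row weight $1/(1+\theta)$. Hence $\lambda_i\in[0.9,1.1]$ throughout.

We show that every step increases
\[
 \Psi=2\log\det H+\mathcal D(\lambda)+40\,\Xi-\frac{\theta m}2,\qquad\Xi=\sum_i\min\{l_i,\theta\}\in[0,n],
\]
by at least $\theta/4$. Two observations will be used. First, splits and merges preserve $G$ and do not decrease $\mathcal D$. Second, appending a row whose resulting score is at most $\theta$ does not decrease $\Xi$, because the other scores decrease by the same total amount.

\emph{Insert.} The minimum in \eqref{eq:dual} drops by $\theta/(1+\theta)$, which is also the score of the new row. So $\Psi$ gains at least
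\[
 2\log(1+\theta)-\frac\theta{1+\theta}-\frac\theta2\ge\frac\theta4 .
\]

\emph{Rescale.} By \eqref{eq:dual}, moving $\lambda$ does not decrease $\mathcal D$. Resetting the weight increases $\mathcal D$ by at least $0.09^2=81\theta$. The matrix $H$ changes by $(\lambda_i^2-1)a_ia_i\tp$, where $\lambda_i^2-1\in[-0.19,0.21]$ and $l_i\le5\theta$. So $2\log\det H$ drops by at most $2\theta$. The score $l_i$ changes by at most $0.21l_i\le1.05\theta$. The other scores all move the opposite way, by the same total. The gain is at least $(81-2-42)\theta$.

\emph{Merge.} Both scores are at most $1/k_0$. Deleting the two rows leaves a matrix $\succeq(1-2/k_0)H$, with determinant at least $(1-2/k_0)\det H$. It lowers $\Xi$ by at most $2/k_0$. The merged row has score at most $5/k_0\le\theta$. The gain is at least $\theta/2-85/k_0\ge\theta/4$.

\emph{Split.} Consider a maximal run of consecutive splits, starting from $H_0$. By the preceding cases, all scores are at most $6.05\theta$ at its start. As long as only rows present at the start have been split, $H\succeq0.405H_0$. The unsplit rows then have scores below $15\theta$. The new rows have scores below $0.55^2\cdot15\theta<5\theta$. By induction no new row is split in this run, and every split has $l_i<15\theta$.

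A split subtracts $(1-\lambda_i^2/2)a_ia_i\tp$ from $H$, with $0<1-\lambda_i^2/2\le0.595$. So $2\log\det H$ drops by at most $18\theta$, and no other score decreases. Each new row has score at least $0.45^2\cdot5\theta>\theta$, so $\Xi$ grows by at least $\theta$. The gain is at least $(40-18-\frac12)\theta$.

Initially $G=n/\theta$ and $H\succeq I$, so $\Psi\ge-2n/\theta-n$. At all times $\Psi\le2(\log\det H-G)+40n$. Together these prove \eqref{eq:engine}.

It remains to bound the cost. We have $m\le k_0n+1$ initially and after each rescale or insertion. Splits and merges do not increase $m-\Xi/\theta$. Hence $m\le k_0n+1+n/\theta$ throughout. Each step makes at most three rank-one changes to $H$. The Sherman--Morrison formula therefore updates $H^{-1}$, all the scores, and $\hat\xi=H^{-1}\sum(1-b_i)a_i$ in $O(n^2)$ operations.
\end{proof}

\end{document}
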